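# The Donsker Condition Is a Critical Radius Condition Plus a Summable Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Riesz representers and debiased machine learning are often stated through the critical radius $\delta_n$ of a function space. The requirement $\delta_n=o(n^{-1/4})$ is offered as a relaxation of the Donsker condition. We determine exactly what is relaxed. For every bounded space, design, and sample size, the scaled Rademacher complexity is of the same order as $\sqrt n\,\delta_n^2$ plus a weighted area under the best learning curve. A space is Donsker if and only if $\delta_n=o(n^{-1/4})$ and some regression estimator has mean square errors $e_n$ for which $\sum e_n/\sqrt n$ converges uniformly. The gap is narrow: $\delta_n^2=O(n^{-1/2}\log^{-\beta}n)$ forces the Donsker property precisely when $\beta>1$. For spaces without spikes, $\log\log n$ replaces $\log n$. We deduce a sharp trade-off between complexity and estimation rate for inference without sample splitting.

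## 1 Introduction and related work

A causal parameter can often be written as $\theta_0=\mathbb E\{m(Z;g_0)\}$, where $g_0(X)=\mathbb E(Y|X)$ and $m$ is linear in its second argument. Its Riesz representer is the function $a_0$ with $\mathbb E\{m(Z;g)\}=\mathbb E\{a_0(X)g(X)\}$ for all square integrable $g$. The doubly robust estimator averages $m(Z;\hat g)+\hat a(X)\{Y-\hat g(X)\}$. If $(\hat a,\hat g)$ are fitted on the observations being averaged, an empirical process term appears. The classical remedy is to assume that the function spaces are Donsker.

Chernozhukov, Newey, Singh and Syrgkanis (2021), hereafter CNSS, work with the critical radius $\delta_n$ instead. They show that it bounds the error of an adversarial estimator of $a_0$. They also show that the empirical process term vanishes under "complexity-rate robustness",
$$\sqrt n\,(\delta_nr_n+\delta_n^2)\to0,\tag{1}$$
where $r_n$ is the rate of the nuisance estimators. Condition (1) requires $\delta_n=o(n^{-1/4})$, which every bounded Donsker space satisfies.

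We ask about the converse. What must be added to $\delta_n=o(n^{-1/4})$ to recover the Donsker property? How far from Donsker can such a space be? Is the product $\delta_nr_n$ the true trade-off between complexity and accuracy?

**Contributions.** First, we give a formula for the Rademacher complexity of an arbitrary bounded space (Theorem 1). Up to universal constants,
$$\sqrt n\,\mathcal R_n(\mathcal A)+\frac1{\sqrt n}\ \asymp\ \sqrt n\,\delta_n^2+\inf_{\hat a}\sup_{a\in\mathcal A}\sum_{k=1}^n\frac{\mathbb E_a\|\hat a_k-a\|^2}{\sqrt k}.$$
The infimum is over all regression procedures. Thus the critical radius misses exactly the difficulty of learning the space at smaller sample sizes. The same argument characterizes Donsker spaces and uniformly Donsker spaces (Theorem 2).

Second, we find sharp tests for the Donsker property that use the critical radius alone (Theorem 3). A fixed space with $\delta_n=o(n^{-1/4})$ can fail to be Donsker, but its empirical process is $o(\log n)$. Under a weak moment condition it is $o(\log\log n)$. Any polynomial improvement on $n^{-1/4}$ makes the space Donsker.

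Third, we replace the product in (1) by $\sum_{k\le n}\min(r_n,\delta_k)^2/\sqrt k$ (Theorem 4). This sum matches the product when the critical radius is parametric, and can be far smaller otherwise. In a saturated model, the new condition is also necessary.

**Key connections.** The closest predecessor is Giné and Zinn (1984, Theorem 3.2). They show that a bounded class is Donsker if and only if it is pregaussian and its symmetrized increments at distances of order $n^{-1/4}$ are negligible. Their increment condition is close to $\delta_n=o(n^{-1/4})$. Theorem 2(i) replaces their Gaussian condition with a statistical one, and Theorem 1 is a two-sided finite sample counterpart. Bednorz and Martynek (2022) give a two-sided bound of another kind, through an optimal decomposition of the class.

The link between estimation error and Gaussian width is not ours. Yang and Barron (1999) relate minimax rates to metric entropy. That route leads to entropy integrals, which are sufficient for pregaussianity but not necessary. In the Gaussian sequence model, Pathak and Zhivotovskiy (2026) and Zadik (2026) express the width through integrated estimation errors, and Liu (2025) uses a rate-distortion integral. For empirical processes the learning curve alone gives the wrong answer. We show that the critical radius is the entire correction. Our upper bound uses chaining with information inequalities, in the spirit of Asadi, Abbe and Verdú (2018). Our lower bound uses the theorem of Bednorz and Latała (2014).

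Within semiparametrics, (1) builds on Hirshberg and Wager (2021). The recent error bound of Gu, Yin, Cai and Fan (2026) also contains a squared critical radius, so the same $n^{-1/4}$ threshold arises there. We know of no earlier version of Theorem 1, the tests in Theorem 3, or the trade-off in Theorem 4.

Section 2 gives definitions. Section 3 states the formula and the characterization. Section 4 gives the tests, Section 5 treats inference, and Section 6 discusses scope. Proofs are in the appendices.

## 2 Critical radii and learning curves over general function spaces

**Function spaces.** Let $X\sim P$, and let $\|\cdot\|$ be the $L_2(P)$ norm. Let $\mathcal A$ be a nonempty space of functions with values in $[-1/2,1/2]$; any bounded space can be rescaled to this range. We take $\mathcal A$ countable to avoid measurability issues. As in CNSS, put
$$\partial\mathcal A=\{a-a':a,a'\in\mathcal A\},\qquad \mathcal F=\{sf:f\in\partial\mathcal A,\ 0\le s\le1\}.$$
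Given a center $a_*\in\mathcal A$, write $\mathcal A(r)=\{a\in\mathcal A:\|a-a_*\|\le r\}$. The sample average is $\mathbb E_n$. In finite sample statements, $C$, $\lesssim$ and $\asymp$ involve only universal constants.

With independent fair signs $\varepsilon_i$, define
$$\mathcal R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\varepsilon_ih(X_i),\qquad \mathcal R_n(\delta;\mathcal F)=\mathcal R_n(\{f\in\mathcal F:\|f\|\le\delta\}).$$

**Definition 1 (Critical radius).** The critical radius associated with $\mathcal A$ is
$$\delta_n=\inf\{\delta\ge n^{-1/2}:\mathcal R_n(\delta;\mathcal F)\le\delta^2\}.$$

It is at most one, is nonincreasing in $n$, and can only shrink when $\mathcal A$ is replaced by a subset. Since $\mathcal R_n(\delta;\mathcal F)/\delta$ is nonincreasing and $\mathcal R_n(\mathcal F)=2\mathcal R_n(\mathcal A)$,
$$\mathcal R_n(u;\mathcal F)\le u\delta_n\ \text{ for }u\ge\delta_n,\qquad \delta_n^2\le2\mathcal R_n(\mathcal A)+1/n.\tag{2}$$

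**Learning curves.** For $a\in\mathcal A$, consider independent pairs $(X_i,Y_i)$ with $X_i\sim P$, $Y_i\in\{-1,1\}$ and $\mathbb E_a(Y_i|X_i)=a(X_i)$. Here $a$ is the Riesz representer of $m(Z;f)=Yf(X)$. Equivalently, $(1+a)/2$ is a propensity score with overlap.

A *learner* is a sequence $\hat a=(\hat a_k)_{k\ge1}$ in which $\hat a_k$ is computed from the first $k-1$ pairs. It may depend on $P$ and need not take values in $\mathcal A$. We clip its values to $[-1/2,1/2]$.

**Definition 2 (Learning area).** The learning curve of $\hat a$ is $e_k(a)=\mathbb E_a\|\hat a_k-a\|^2$. The learning area of $\mathcal A$ is
$$\mathcal L_n(\mathcal A)=\inf_{\hat a}\sup_{a\in\mathcal A}\sum_{k=1}^n\frac{e_k(a)}{\sqrt k}.$$
The space is *summably learnable* if some learner satisfies
$$\lim_{K\to\infty}\sup_{a\in\mathcal A}\sum_{k\ge K}\frac{e_k(a)}{\sqrt k}=0.\tag{3}$$

The familiar $n^{-1/4}$ rate condition says that $\sqrt k\,e_k\to0$. Condition (3) asks that this sequence be summable with weights $1/k$. The supremum is outside the sum, so the same truth is used at every sample size.

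**Estimator definition.** The following estimator attains the learning area up to the accuracy of Theorem 1. It combines the Riesz regression loss (Chernozhukov, Newey, Quintas-Martinez and Syrgkanis, 2021) with the code length penalty of Barron (1991).

**Assumption 1 (Bounded, mean square continuous functional).** For some $M\ge1$ and all $f\in\partial\mathcal A$, we have $|m(Z;f)|\le M$ and $\mathbb E\{m(Z;f)^2\}\le M\|f\|^2$.

The regression problem above satisfies this with $M=1$.

**Estimator 1 (Penalized sieve).** Take sets $T_j\subset\mathcal A$, $j\ge0$, with $1\le|T_j|\le\exp(2^{j+2})$. Put $\ell(a)=\min\{2^{j+3}:a\in T_j\}$, and let
$$\hat a_k\in\arg\min_{a\in\cup_jT_j}\ \sum_{i<k}\{a(X_i)^2-2m(Z_i;a)\}+18M\ell(a).$$

## 3 Nonasymptotic complexity formula via critical radius

**Main result.** The formula needs no convexity, entropy, or design condition.

**Theorem 1 (Complexity formula).** For every $\mathcal A$, $P$ and $n$,
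$$\sqrt n\,\mathcal R_n(\mathcal A)+n^{-1/2}\ \asymp\ \sqrt n\,\delta_n^2+\mathcal L_n(\mathcal A).$$

Neither term on the right can be dropped. For a fixed finite dimensional space, the first term vanishes and the left side does not. In the other direction, let $P$ be uniform on $[0,1]$ and take the functions $\frac12 1_E$, where $E$ is a finite union of rational intervals of total length at most $1/n$. The zero estimator gives $\mathcal L_n\le n^{-1/2}$, while $\mathcal R_n=1/4$.

For the upper bound, we take the function that best fits the random signs and make it the truth in an auxiliary regression problem. The estimates from $1,2,4,\ldots$ auxiliary observations form a chain leading to that function. The learning curve bounds both the length of each link and the information it carries about the signs. After $n$ observations, the critical radius bounds the remainder.

Least squares has $e_{k+1}\lesssim\delta_k^2$, which yields a bound in terms of critical radii alone.

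**Corollary 1 (Local complexity).** For every center and every $0<r\le1$,
$$\mathcal L_n\{\mathcal A(r)\}\lesssim\sum_{k=1}^n\frac{\min(r,\delta_k)^2}{\sqrt k},\qquad \sqrt n\,\mathcal R_n\{\mathcal A(r)\}\lesssim\sqrt n\,\delta_n^2+\sum_{k=1}^n\frac{\min(r,\delta_k)^2}{\sqrt k}.$$

**Donsker spaces.** Now fix $\mathcal A$ and let $n$ grow. We call $\mathcal A$ uniformly Donsker if its central limit theorem holds uniformly over all $P$, in the sense of Giné and Zinn (1991).

**Theorem 2 (Donsker property via learning).**

(i) $\mathcal A$ is $P$-Donsker if and only if $\delta_n=o(n^{-1/4})$ and $\mathcal A$ is summably learnable.

(ii) $\mathcal A$ is uniformly Donsker if and only if there are learners, one for each $P$, for which (3) holds uniformly in $P$.

Part (ii) parallels the equivalence of learnability and the uniform Glivenko–Cantelli property (Alon, Ben-David, Cesa-Bianchi and Haussler, 1997). It places no restriction on the algorithm. A growing network or forest may have a very large range, but any fixed model that it learns summably, uniformly over designs, is Donsker.

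The proof also shows that on a Donsker space, one choice of sieves gives Estimator 1 property (3) for every functional that satisfies Assumption 1 and has its representer in $\mathcal A$.

## 4 Donsker tests via critical radius

How close $\delta_n=o(n^{-1/4})$ comes to the Donsker property depends on whether small functions can concentrate on small sets.

**Assumption 2 (No spikes).** For some $S,\kappa>0$ and all $f\in\partial\mathcal A$, we have $\mathbb E|f(X)|^3\le S\|f\|^{2+\kappa}$.

Boundedness gives this inequality with $\kappa=0$. A positive $\kappa$ follows from equivalence of the $L_3$ and $L_2$ norms, or from $\|f\|_\infty\le S\|f\|^\kappa$. The latter holds for uniformly Hölder functions on a cube when the design density is bounded below.

**Theorem 3 (Series tests).** Fix $\mathcal A$ and $P$, and suppose $\delta_n=o(n^{-1/4})$.

(i) We have $\sqrt n\,\mathcal R_n(\mathcal A)=o(\log n)$, and $\mathcal A$ is Donsker if
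$$\sum_{n\ge1}\frac{\delta_n^2}{\sqrt n}<\infty.$$

(ii) Under Assumption 2, we have $\sqrt n\,\mathcal R_n(\mathcal A)=o(\log\log n)$, and $\mathcal A$ is Donsker if
$$\sum_{n\ge2}\frac{\delta_n^2}{\sqrt n\,\log n}<\infty.$$
Whether or not this series converges, $\mathcal L_n\{\mathcal A(n^{-c})\}\to0$ for every $c>0$.

**Special cases: Saturated model, lacunary wavelets.** Two examples show that the tests are sharp. The first is the setting of the Borisov–Durst theorem, by which all subsets of $\mathbb N$ form a Donsker class exactly when $\sum_i\sqrt{p_i}<\infty$ (Dudley, 2014).

**Proposition 1 (Saturated model).** Let $X\in\mathbb N$ have probabilities $p_i$. Let $\mathcal A$ consist of all finitely supported rational functions with values in $[-1/2,1/2]$, with center zero. Put $\Delta_k^2=\sum_i\min(p_i,1/k)$. Then $\delta_k\le2\Delta_k$, and for $\Delta_n\le r\le1$,
$$\sqrt n\,\mathcal R_n\{\mathcal A(r)\}\asymp\sum_{k=1}^n\frac{\min(r,\Delta_k)^2}{\sqrt k}.$$

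Take $p_i\propto i^{-2}\log^{-2\beta}(i+1)$ with $0<\beta\le1$. Then $\Delta_n^2$ has order $n^{-1/2}\log^{-\beta}n$, so $\delta_n=o(n^{-1/4})$. Yet $\sqrt n\,\mathcal R_n(\mathcal A)$ diverges, at rate $\log^{1-\beta}n$ when $\beta<1$. The space is not Donsker.

**Proposition 2 (Lacunary wavelets).** For each $0<\beta\le1$ there is a space on $[0,1]$, with uniform design, that satisfies Assumption 2 and has
$$\delta_n^2=O\{n^{-1/2}(\log\log n)^{-\beta}\},\qquad \sqrt n\,\mathcal R_n(\mathcal A)\ge\frac14\sum_{1\le j\le\log_2\log_2n}j^{-\beta}.$$

Hence $\delta_n^2=O(n^{-1/2}\log^{-\beta}n)$ forces the Donsker property if and only if $\beta>1$. Under Assumption 2, the same statement holds with $\log\log n$ in place of $\log n$. Neither growth bound in Theorem 3 holds with a smaller power.

## 5 Semiparametric inference

**Estimator definition.** We return to $\theta_0=\mathbb E\{m(Z;g_0)\}$ with a general bounded outcome. Write $\psi_{a,g}(Z)=m(Z;g)+a(X)\{Y-g(X)\}$.

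**Estimator 2 (Doubly robust, no sample splitting).** Fit $\hat a\in\mathcal A$ and $\hat g\in\mathcal G$ on the full sample by any method, and report $\hat\theta=\mathbb E_n\psi_{\hat a,\hat g}$.

The spaces and the distribution may change with $n$. Let $m\circ\mathcal G=\{m(\cdot;g):g\in\mathcal G\}$.

**Assumption 3 (Regularity and mixed bias).**

(i) After rescaling $m$ and $Y$ by constants, $Y$ and all functions in the countable spaces $\mathcal A$, $\mathcal G$ and $m\circ\mathcal G$ take values in $[-1/2,1/2]$, and $\mathbb E\{m(Z;f)^2\}\le\|f\|^2$ on $\partial\mathcal G$.

(ii) For nonrandom centers $a_*\in\mathcal A$ and $g_*\in\mathcal G$, both $\|\hat a-a_*\|$ and $\|\hat g-g_*\|$ are at most $r_n\le1$ with probability tending to one. The variance $\sigma_*^2$ of $\psi_{a_*,g_*}$ is bounded away from zero.

(iii) $\int(\hat a-a_0)(\hat g-g_0)\,dP=o_p(n^{-1/2})$.

**Theorem 4 (Normality via critical radii).** Suppose Assumption 3 holds, and the critical radii associated with $\mathcal A$, $\mathcal G$ and $m\circ\mathcal G$ at sample size $n$ are $o(n^{-1/4})$. Let $\delta_k$ be the larger of the radii of $\mathcal A$ and $\mathcal G$ at sample size $k$. Suppose either

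(a) $\sum_{k\le n}\min(r_n,\delta_k)^2/\sqrt k\to0$; or

(b) $P$, $\mathcal A$ and $\mathcal G$ are fixed, both spaces satisfy Assumption 2, and $r_n\le n^{-c}$ for some $c>0$.

Then $\sqrt n(\hat\theta-\theta_0)/\sigma_*\to_dN(0,1)$.

Unlike (1), this theorem uses the radii of the difference spaces, and uses them at sample sizes below $n$. The gain depends on their profile.

- If $\delta_k=\min(1,\sqrt{d/k})$ and $r_n\ge\delta_n$, the sum in (a) has order $\sqrt n\,\delta_nr_n$. We recover (1).
- If $\delta_k$ has order $k^{-\alpha}$ with $1/4<\alpha<1/2$, consistency suffices. Condition (1) asks for $r_n=o(n^{\alpha-1/2})$.
- Suppose $\delta_k^2$ has order $k^{-1/2}\log^{-\beta}(k+1)$ with $0<\beta\le1$, and $\delta_n\le r_n\le n^{-c}$. Then (a) says $\log(r_n/\delta_n)=o(\log^\beta n)$, whereas (1) says $r_n/\delta_n=o(\log^\beta n)$.

The sum cannot be improved in general.

**Proposition 3 (Necessity).** Let $X=(D,W)$ and $m(Z;g)=g(1,W)$. Let $D\in\{0,1\}$, $Y\in\{-1/2,1/2\}$ and $W\in\mathbb N$ be independent, with $D$ and $Y$ uniform. Take $\hat a=a_0=2D$ and $g_*=g_0=0$. Let $\mathcal G$ be the saturated space of functions of $W$, and let $\Delta_n\le r_n\to0$. The conclusion of Theorem 4 holds for every estimator $\hat g\in\mathcal G(r_n)$ if and only if $\sum_{k\le n}\min(r_n,\Delta_k)^2/\sqrt k\to0$.

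## 6 Discussion

The critical radius and the learning curve together determine the size of a bounded empirical process. For a fixed space, $\delta_n=o(n^{-1/4})$ is strictly weaker than the Donsker condition, but only by logarithmic factors. Larger gains require spaces that change with $n$, such as sparse models of growing dimension, or sample splitting with one nuisance learned more slowly than $n^{-1/4}$. Theorem 1 applies to changing spaces; Theorems 2 and 3 do not.

We leave unbounded spaces open. The learners that we construct use the design distribution, and we do not claim that least squares or the adversarial estimator attains the learning area.

## A Proof of main results

Let $G$ be the isonormal Gaussian process on a Hilbert space, and put $w(U)=\mathbb E\sup_UG$. For $\mathcal A\subset L_2(P)$, put $\omega(r)=\mathbb E\sup_{\|a-a'\|\le r}\{G(a)-G(a')\}$ and consider the condition
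$$w(\mathcal A)<\infty,\qquad \lim_{r\to0}\omega(r)=0.\tag{4}$$
Besides symmetrization, contraction, and Sudakov's inequality, we use four published results.

- **(T1) Concentration** (Bartlett, Bousquet and Mendelson, 2005, Theorem 2.1). Suppose $|h|\le2$ and $\mathrm{Var}(h)\le v^2$ on $\mathcal H$. With probability at least $1-e^{-x}$, $\sup_{\mathcal H}(\mathbb E_n-\mathbb E)h\le C\{\mathcal R_n(\mathcal H)+v\sqrt{x/n}+x/n\}$.
- **(T2) Majorizing measures** (Talagrand, 2021, Chapter 2). If $w(U)<\infty$, there are $U_j\subset U$ with $|U_0|=1$, $|U_j|\le2^{2^j}$ and $\sup_{u\in U}\sum_{j\ge0}2^{j/2}\mathrm{dist}(u,U_j)\le Cw(U)$.
- **(T3) Bernoulli theorem** (Bednorz and Latała, 2014). Let $T\subset\mathbb R^n$ and $b=\mathbb E\sup_{t\in T}\sum_i\varepsilon_it_i<\infty$. There is $U\subset\mathbb R^n$ with $w(U)\le Cb$ such that each point of $T$ is within $\ell_1$ distance $Cb$ of a point of $U$.
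- **(T4) Uniform Donsker classes** (Giné and Zinn, 1991). A bounded countable class is uniformly Donsker if and only if $\sup_Pw(\mathcal A)<\infty$ and $\sup_P\omega(r)\to0$ as $r\to0$.

### A.1 Complexity formula

**Lemma 1 (Localization).** For a universal $C_0\ge1$:

(a) $\mathbb E\sup_{f\in\mathcal F}\{\mathbb E_n(\varepsilon f)-C_0\|f\|^2\}\le2C_0\delta_n^2$.

(b) Let $\tilde a\in\mathcal A$ minimize $\mathbb E_n\{Y-a'(X)\}^2$ over $a'\in\mathcal A$ up to $1/n$. For $u\ge\delta_n$, we have $\mathbb P_a(\|\tilde a-a\|>8C_0u)\le2e^{-nu^2}$. In particular, $\mathbb E_a\|\tilde a-a\|^2\lesssim\delta_n^2$.

*Proof.* This is standard. Let $v\ge u\ge\delta_n$ and $\xi=Y-a(X)$. Consider the classes $\{\varepsilon f\}$, $\{\xi f\}$ and $\{-f^2\}$, indexed by $f\in\mathcal F$ with $\|f\|\le v$. By contraction and (2), each has Rademacher complexity at most $2vu$. By (T1), each centered supremum is at most $C_0vu$ outside an event of probability $e^{-nu^2}$.

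For (a), take $v=u$. On the good event, rescaling any $f$ with $\|f\|>u$ gives $\mathbb E_n(\varepsilon f)\le C_0u\|f\|\le C_0\|f\|^2$. The supremum in (a) is then at most $C_0u^2$. Integrate this tail bound and use $\delta_n^2\ge1/n$.

For (b), take $v=8C_0u$. The inequality $\mathbb E_nf^2\le2\mathbb E_n(\xi f)+1/n$ holds for $f=\tilde a-a$, and hence for $sf$ with $0\le s\le1$. If $\|f\|>v$, take $s=v/\|f\|$. On the two relevant good events this gives $v^2\le3C_0vu+u^2\le v^2/2$, a contradiction. ∎

For a learner, define
$$\Lambda_{n,K}=\sup_{a\in\mathcal A}\sum_{k=1}^n\frac{e_k(a)}{\sqrt{\max(k,K)}}.$$

**Lemma 2 (Chaining along a learning curve).** Let $\mathcal A$ be finite. Let $\nu$ be a centered process on $\mathcal A$ such that
$$\mathbb E\exp[t\{\nu(a)-\nu(a')\}]\le\exp(t^2\|a-a'\|^2)\quad\text{for all }a,a'\text{ and }0<t\le\sqrt n.\tag{5}$$
Put $\Omega_n=\mathbb E\max_{a,a'}\{\nu(a)-\nu(a')-C_0\sqrt n\|a-a'\|^2\}$. For every learner, every $r>0$, and every power of two $K=2^h\le n$:

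(a) $\mathbb E\max_a\nu(a)\le C\Lambda_{n,1}+\Omega_n$.

(b) $\mathbb E\max_{\|a-a'\|\le r}\{\nu(a)-\nu(a')\}\le C(\Lambda_{n,K}+\sqrt K\,r^2)+2\Omega_n$.

*Proof.*

1. *Auxiliary sample.* Let $A$ be any $\mathcal A$-valued function of $\nu$. Given $\nu$, draw an auxiliary regression sample with truth $A$. Let $B_k$ minimize $\mathbb E\|B_k-A\|^2$ among $\mathcal A$-valued functions of the first $k-1$ auxiliary pairs. Call the minimum $\rho_k$, and put $H(l)=\sum_{k\le l}\rho_k$.

   The sequence $\rho_k$ is nonincreasing, so $\rho_l\le H(l)/l$. Projecting $\hat a_k$ onto $\mathcal A$ shows that $\rho_k\le4\mathbb Ee_k(A)$. With $J=\lfloor\log_2n\rfloor$, exchanging sums gives
   $$\sum_{j=h}^J2^{-j/2}H(2^j)\le4\sum_{k\le n}\frac{\rho_k}{\sqrt{\max(k,K)}}\le16\Lambda_{n,K}.\tag{6}$$

2. *Change of measure.* Let $\mathbb P$ be the joint law of $\nu$ and the first $l$ auxiliary pairs. Let $\mathbb Q$ be the law obtained by drawing the $k$th label with mean $B_k(X_k)$ instead of $A(X_k)$. Under $\mathbb Q$ the pairs are independent of $\nu$.

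   Two laws on $\{-1,1\}$ with means $s,s'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most their chi-square divergence, which is at most $\frac43(s-s')^2$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac43H(l)$.

   Let $B,B'$ be $\mathcal A$-valued functions of these pairs. By (5), $\exp[t\{\nu(B)-\nu(B')\}-t^2\|B-B'\|^2]$ has $\mathbb Q$-mean at most one. The Donsker–Varadhan inequality, applied in both orders, gives
   $$|\mathbb E\{\nu(B)-\nu(B')\}|\le\frac{4H(l)}{3t}+t\,\mathbb E\|B-B'\|^2,\qquad 0<t\le\sqrt n.\tag{7}$$

3. *Chaining.* Put $A_j=B_{2^j}$. For $j<J$ we have $\mathbb E\|A_{j+1}-A_j\|^2\le4\rho_{2^j}$. Taking $l=2^{j+1}$ and $t=2^{j/2}$ in (7),
   $$|\mathbb E\{\nu(A_{j+1})-\nu(A_j)\}|\le6\cdot2^{-j/2}H(2^{j+1}).$$
   By the definition of $\Omega_n$,
   $$|\mathbb E\{\nu(A)-\nu(A_J)\}|\le\Omega_n+C_0\sqrt n\,\rho_{2^J}\le\Omega_n+2C_02^{-J/2}H(2^J).$$
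   Summing and using (6),
   $$|\mathbb E\{\nu(A)-\nu(A_h)\}|\le C\Lambda_{n,K}+\Omega_n.\tag{8}$$

4. *Conclusion.* For (a), let $A$ be the maximizer and take $h=0$. Since $A_0$ uses no data, $\mathbb E\nu(A_0)=0$.

   For (b), let $(A,A')$ be the maximizing pair. Run the construction for each, with conditionally independent auxiliary samples, and mark the second by primes. The divergences in Step 2 add, and $\mathbb E\|A_h-A_h'\|^2\le3(r^2+\rho_K+\rho_K')$. Step 2 with $t=\sqrt K$ therefore gives
   $$\mathbb E\{\nu(A_h)-\nu(A_h')\}\le5\{H(K)+H'(K)\}/\sqrt K+3\sqrt K\,r^2.$$
   Combine this with (6) and with (8) for both $A$ and $A'$. ∎

**Lemma 3 (Learning curve of the penalized sieve).** Suppose Assumption 1 holds and the representer is $a\in\mathcal A$. Suppose $\mathrm{dist}(a,T_j)^2\le s_j^2+s^2$ for all $j$, where $s_j,s\ge0$. For all $J\ge0$ and $1\le K\le N$, the mean square errors of Estimator 1 satisfy
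$$\sum_{k=K}^N\frac{e_k}{\sqrt k}\lesssim M\Big(\frac{2^J}{\sqrt K}+\sum_{j\ge J}2^{j/2}s_j\Big)+s^2\sqrt N.$$

*Proof.*

1. *Oracle inequality.* Put $\lambda=18M$. For a candidate $a'$, let $f=a'-a$ and $V=(a'+a)f-2m(Z;f)$, its excess loss. Then $\mathbb EV=\|f\|^2$, $|V|\le3M$ and $\mathbb EV^2\le9M\|f\|^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-V/\lambda}\le e^{-\|f\|^2/(2\lambda)}$. Also $\sum_{a'}e^{-\ell(a')}\le1$. Hence
   $$\mathbb E\sum_{a'}\exp\Big\{\frac{(k-1)\|a'-a\|^2}{2\lambda}-\frac1\lambda\sum_{i<k}V_i(a')-\ell(a')\Big\}\le1.$$
   Keep only the term at $\hat a_k$, apply Jensen's inequality, and use the optimality of $\hat a_k$. For every candidate $a'$ this gives $(k-1)e_k/2\le(k-1)\|a'-a\|^2+\lambda\ell(a')$. Since $e_1\le1$, for all $k$ we have
   $$e_k\lesssim M\min_j(s_j^2+2^j/k)+s^2.$$

2. *Summation.* We may assume that $\sum_{j\ge J}2^{j/2}s_j$ is finite. Let $j(k)$ be the least $j\ge J$ with $s_j^2\le2^j/k$. The minimum above is at most $2^{j(k)+1}/k$. We use $\sum_{k\ge x}k^{-3/2}\le3/\sqrt x$ for $x>0$.

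   The terms with $j(k)=J$ contribute at most $CM2^J/\sqrt K$. If $j(k)=j+1>J$, then $k>2^j/s_j^2$, so these terms contribute at most $CM2^{j/2}s_j$. The term $s^2$ contributes at most $Cs^2\sqrt N$. ∎

**Lemma 4 (From complexity to learning).** Let $0<\tau\le1$, and suppose $\|f\|^2\le2\mathbb E\min\{f(X)^2,\tau^2\}$ for all $f\in\partial\mathcal A$. For all $n$ and $N$,
$$\mathcal L_N(\mathcal A)\lesssim(\sqrt n+\tau\sqrt N)\,\mathcal R_n(\mathcal A)+n^{-1/2}.$$

*Proof.* Let $R=\mathcal R_n(\mathcal A)$, and let $\Delta\le1$ be the $L_2$ diameter of $\mathcal A$. The claim is trivial if $\Delta=0$. Otherwise $R>0$.

1. *A representative sample.* The function $\phi(t)=\min(t^2,\tau^2)$ is $2\tau$-Lipschitz. By symmetrization and contraction, $\mathbb E\sup_{\partial\mathcal A}(\mathbb E-\mathbb E_n)\phi(f)\le8\tau R$. Markov's inequality, applied to two nonnegative variables, gives points $x_1,\ldots,x_n$ at which
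   $$\sup_{f\in\partial\mathcal A}(\mathbb E-\mathbb E_n)\phi(f)\le24\tau R,\qquad \mathbb E_\varepsilon\sup_a\sum_i\varepsilon_ia(x_i)\le3nR.\tag{9}$$
   Fix these points, and let $\|\cdot\|_n$ be the Euclidean norm divided by $\sqrt n$.

2. *Decomposition.* By (T3) and (T2), there are vectors $u(a)\in\mathbb R^n$ and sets $U_j$, with $|U_0|=1$ and $|U_j|\le2^{2^j}$, such that for every $a$,
   $$\frac1n\sum_i|a(x_i)-u_i(a)|\lesssim R,\qquad \sum_j2^{j/2}s_j(a)\lesssim\sqrt n\,R.\tag{10}$$
   Here $s_j(a)=\min_{v\in U_j}\|u(a)-v\|_n$.

3. *Sieves.* For $v\in U_j$, choose $a_v\in\mathcal A$ that minimizes $\|u(\cdot)-v\|_n$ up to $\sqrt{\tau R}$. Let $T_j=\{a_v:v\in U_j\}$. If $v$ is nearest to $u(a)$, then $\|u(a)-u(a_v)\|_n\le2s_j(a)+\sqrt{\tau R}$.

   Since $\phi(s+t)\le2s^2+2\tau|t|$, the first bound in (10) gives $\mathbb E_n\phi(a-a_v)\lesssim s_j(a)^2+\tau R$. By (9) and the hypothesis,
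   $$\mathrm{dist}(a,T_j)^2\lesssim s_j(a)^2+\tau R.$$
   Taking $j=0$ shows that $\Delta\lesssim\sqrt n\,R+\sqrt R\lesssim\sqrt n\,R+n^{-1/2}$.

4. *Conclusion.* Run Estimator 1 with these sieves, and put $K=\lceil\Delta^{-2}\rceil$. Since $e_k\le\Delta^2$, the terms with $k<K$ contribute at most $2\Delta$. By Lemma 3 with $J=0$ and (10), any remaining terms contribute at most $C(\Delta+\sqrt n\,R+\tau R\sqrt N)$. ∎

**Proof of Theorem 1.** Let $\nu(a)=n^{-1/2}\sum_i\varepsilon_ia(X_i)$. It satisfies (5) because $\cosh x\le1+x^2$ for $|x|\le1$. On every finite subset of $\mathcal A$, Lemma 1(a) gives $\Omega_n\le2C_0\sqrt n\,\delta_n^2$. Apply Lemma 2(a), let the subset increase to $\mathcal A$, and take the infimum over learners. Since $n^{-1/2}\le\sqrt n\,\delta_n^2$, this proves the upper bound.

For the lower bound, (2) controls $\sqrt n\,\delta_n^2$. Lemma 4 with $\tau=1$ and $N=n$ controls $\mathcal L_n$; its hypothesis then holds automatically. ∎

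### A.2 Donsker property

**Proof of Theorem 2.**

1. *Condition (3) implies (4).* Since $e_k\le1$, for every $K_0$ we have
   $$\Lambda_{\infty,K}\le K_0/\sqrt K+\sup_a\sum_{k\ge K_0}e_k(a)/\sqrt k.$$
   Thus $\Lambda_{\infty,1}<\infty$, and $\Lambda_{\infty,K}\to0$ as $K\to\infty$. On a finite subset, $G$ satisfies (5) for all $n$, and $\Omega_n\to0$ by dominated convergence. Lemma 2 gives $w(\mathcal A)\lesssim\Lambda_{\infty,1}$ and $\omega(r)\lesssim\Lambda_{\infty,K}+\sqrt K\,r^2$ for dyadic $K$. This proves (4).

2. *Condition (4) implies (3).* For $l\ge1$, choose $r_l$ with $\omega(r_l)\le2^{-l}$. By Sudakov's inequality, $\mathcal A$ splits into $N_l$ parts of diameter at most $r_l$, with $N_l$ bounded in terms of $r_l$ and $w(\mathcal A)$. Applying (T2) to each part gives sets $T_j^l\subset\mathcal A$ with
   $$|T_j^l|\le N_l2^{2^j},\qquad \sup_a\sum_j2^{j/2}\mathrm{dist}(a,T_j^l)\lesssim2^{-l}.$$
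   Choose $j_l\ge l$ with $N_l\le2^{2^{j_l}}$. Let $T_j$ consist of one fixed function and all $T_j^l$ with $j_l\le j$. Then $|T_j|\le1+j2^{2^{j+1}}\le\exp(2^{j+2})$. Lemma 3 with $s=0$ and $J=j_l$ gives
   $$\sup_a\sum_{k\ge K}e_k(a)/\sqrt k\lesssim2^{j_l}/\sqrt K+2^{-l}.$$
   Let $K\to\infty$ and then $l\to\infty$.

3. *Part (ii).* The bounds in Steps 1 and 2 are uniform in $P$ whenever their hypotheses are. Now apply (T4).

4. *Sufficiency in (i).* By Step 1 and Sudakov's inequality, $\mathcal A$ is totally bounded in $L_2(P)$. Symmetrization and Lemmas 1(a) and 2(b) give
   $$\mathbb E\sup_{\|a-a'\|\le r}\sqrt n\,|(\mathbb E_n-\mathbb E)(a-a')|\lesssim\Lambda_{\infty,K}+\sqrt K\,r^2+\sqrt n\,\delta_n^2.$$
   Let $n\to\infty$, then $r\to0$, then $K\to\infty$. The empirical process is asymptotically equicontinuous, so $\mathcal A$ is Donsker.

5. *Necessity in (i).* The process $G$ has the law of the limiting Brownian bridge plus $\xi\,\mathbb Ea(X)$, with $\xi$ an independent standard normal. So (4) holds, and Step 2 gives (3).

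   A bounded Donsker class has $\sqrt n\,\mathcal R_n(\mathcal A)=O(1)$. It also has $\sqrt n\,\mathcal R_n(\{f\in\partial\mathcal A:\|f\|\le v_n\})\to0$ whenever $v_n\to0$ (van der Vaart and Wellner, 1996, Section 2.3). Fix $\epsilon>0$ and put $u=\epsilon n^{-1/4}$. If $\|sf\|\le u$, then $s\le\sqrt u$ or $\|f\|\le\sqrt u$. Hence $\sqrt n\,\mathcal R_n(u;\mathcal F)\to0$. Since $\sqrt n\,u^2=\epsilon^2$, eventually $\delta_n\le u$. ∎

**Proof of Theorem 3.** By Lemma 1(b), least squares has $e_{k+1}(a)\lesssim\delta_k^2$ for every $a$. Hence $\mathcal L_n=o(\log n)$, and (3) holds if the series in (i) converges. Theorems 1 and 2 give (i). For (ii), we show that the critical radius at $n$ controls the learning curve up to a higher power of $n$.

1. *One block.* Put $u_n=\max(\delta_n,n^{-1/3})$, $c_n=\sqrt n\,u_n^2$, $\tau=n^{-\kappa/5}$ and $N=\lfloor n^{1+2\kappa/5}\rfloor$. Then $c_n\to0$ and $\tau\sqrt N\le\sqrt n$. Take $n$ large. Fit least squares $\tilde a$ on the first $n$ pairs, and let $\mathcal B$ be the ball in $\mathcal A$ of radius $8C_0u_n$ around $\tilde a$. By (2), $\mathcal R_n(\mathcal B)\lesssim u_n^2$.

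   For $f\in\partial\mathcal B$, Assumption 2 and $u_n\le n^{-1/4}$ give
   $$\mathbb E\{f^21_{|f|>\tau}\}\le S(16C_0u_n)^\kappa\|f\|^2/\tau\le\|f\|^2/2.$$
   Lemma 4 therefore applies and gives $\mathcal L_N(\mathcal B)\lesssim c_n$.

   Run a learner attaining this bound on the pairs after the first $n$. The truth lies outside $\mathcal B$ with probability at most $2\exp(-n^{1/3})$, by Lemma 1(b). The resulting learner satisfies
   $$\sup_a\sum_{n<k\le N}\frac{e_k(a)}{\sqrt k}\lesssim c_n+\sqrt N\exp(-n^{1/3})\lesssim c_n.\tag{11}$$

2. *Joining blocks.* Let $q=\sqrt{1+2\kappa/5}$ and $I_j=[\exp(q^j),\exp(q^{j+1}))$. For large $j$, let $n_j$ minimize $c_n$ over the integers in $I_j$. Then $n_{j+1}\le n_j^{1+2\kappa/5}$. For $n_j<k\le n_{j+1}$, use the learner of Step 1 with $n=n_j$. By (11), this block contributes at most $Cc_{n_j}$.

3. *Counting blocks.* There are $O(\log\log n)$ blocks below $n$, so $\mathcal L_n=o(\log\log n)$. Next, $\sum_{n\in I_j}1/(n\log n)\to\log q>0$, so
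   $$c_{n_j}=O\Big(\sum_{n\in I_j}\frac{c_n}{n\log n}\Big).$$
   Since $c_n\le\sqrt n\,\delta_n^2+n^{-1/6}$, the series condition in (ii) gives $\sum_jc_{n_j}<\infty$, and hence (3). Theorems 1 and 2 give the first two claims.

   On $\mathcal A(n^{-c})$, report the center for $k\le n^c$. This costs at most $2n^{-3c/2}$. Only a bounded number of blocks meet $(n^c,n]$, and each contributes $o(1)$. This gives the last claim. ∎

### A.3 Semiparametric inference

**Proof of Theorem 4.**

1. *Local complexities.* The learning areas of $\mathcal A(r_n)$ and $\mathcal G(r_n)$ tend to zero, by Corollary 1 in case (a) and Theorem 3(ii) in case (b). By Theorem 1, both balls have Rademacher complexity $o(n^{-1/2})$.

   The process $\nu(g)=n^{-1/2}\sum_i\varepsilon_im(Z_i;g)$ satisfies (5) by Assumption 3(i). Lemma 1(a) for $m\circ\mathcal G$, together with mean square continuity, shows that its $\Omega_n$ tends to zero uniformly over finite subsets. By Lemma 2(a), $m\circ\mathcal G(r_n)$ also has complexity $o(n^{-1/2})$.

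2. *Scores.* Write $ag=\{(a+g)^2-(a-g)^2\}/4$. By contraction, the scores $\psi_{a,g}$ over the two balls have complexity $o(n^{-1/2})$. Symmetrization and Assumption 3(ii) give $(\mathbb E_n-\mathbb E)(\psi_{\hat a,\hat g}-\psi_{a_*,g_*})=o_p(n^{-1/2})$.

3. *Conclusion.* By the Riesz identity, $\mathbb E\psi_{a,g}-\theta_0=-\int(a-a_0)(g-g_0)\,dP$. Assumption 3(iii) then gives $\hat\theta-\theta_0=(\mathbb E_n-\mathbb E)\psi_{a_*,g_*}+o_p(n^{-1/2})$. The scores are bounded, so Lindeberg's theorem applies. ∎

## B Proof of corollary and special cases

**Proof of Corollary 1.** Use least squares when $k\ge2$ and $\delta_{k-1}\le r$. Otherwise report the center. Then $e_1\le r^2=\min(r,\delta_1)^2$, and $e_k\lesssim\min(r,\delta_{k-1})^2$ by Lemma 1(b). This gives the first bound. Theorem 1, applied to $\mathcal A(r)$, gives the second. ∎

For the examples, let $h$ take values in $\{-1,0,1\}$ with $P(h\ne0)=p$, and put $\Sigma=\sum_{l\le n}\varepsilon_lh(X_l)$. Then $\mathbb E\Sigma^2=np$ and $\mathbb E\Sigma^4\le np+3n^2p^2$. The triangle and Hölder inequalities give
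$$\tfrac12\min(np,\sqrt{np})\le\mathbb E|\Sigma|\le\min(np,\sqrt{np}).\tag{12}$$
Also, by Cauchy–Schwarz, an $L_2$ ball of radius $\delta$ in a linear space of dimension $d$ has complexity at most $\delta\sqrt{d/n}$.

**Proof of Proposition 1.** At most $k\Delta_k^2$ atoms have $p_i\ge1/k$, and the others have total mass at most $\Delta_k^2$. Hence $\mathcal R_k(\delta;\mathcal F)\le\delta\Delta_k+\Delta_k^2$. Since $\Delta_k^2\ge1/k$, we get $\delta_k\le2\Delta_k$. The sum in the proposition is at least $\sqrt n\,\Delta_n^2$, so Corollary 1 gives the upper bound.

For the lower bound, let $K\le n$ be the least integer with $\Delta_K\le r$. Put $t_i=\min\{1,(Kp_i)^{-1/2}\}$ and $\Sigma_i=\sum_l\varepsilon_l1\{X_l=i\}$. The finitely supported function $i\mapsto\frac12t_i\,\mathrm{sign}(\Sigma_i)$ has norm at most $\Delta_K/2$, so it is a limit of members of $\mathcal A(r)$. By (12),
$$\sqrt n\,\mathcal R_n\{\mathcal A(r)\}\ge\frac14\sum_iw_i,\qquad w_i=\min(K^{-1/2},\sqrt{p_i},\sqrt n\,p_i).$$
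Direct summation gives $\sum_{k=K}^n\min(p_i,1/k)/\sqrt k\le5w_i$, which controls the terms with $k\ge K$. If $K\ge2$, then $r^2<\Delta_{K-1}^2\le2\Delta_K^2$. So the terms with $k<K$ sum to at most $4\sqrt K\,\Delta_K^2\le4\sum_iw_i$. ∎

**Proof of Proposition 2.** For $j\ge1$, let $d_j=2^{2^j}$. Let $h_{j1},\ldots,h_{jd_j}$ be the Haar functions, with values $\pm1$, on the dyadic intervals of length $1/d_j$. Let $\mathcal A$ consist of the finite sums $\sum\vartheta_{ji}h_{ji}$ with rational $|\vartheta_{ji}|\le j^{-\beta}d_j^{-1/2}/2$. Their values lie in $[-1/2,1/2]$.

By orthogonality, the level $j$ coefficients of $f\in\mathcal F$ are at most $\min(d_j^{-1/2},d_j^{1/2}\|f\|)$ in absolute value. Summing over $j$ gives $\|f\|_\infty\lesssim\|f\|^{1/2}$. Thus Assumption 2 holds.

By (12), level $j$ contributes between $\frac14$ and $\frac12$ times $j^{-\beta}\min(d_j^{-1/2},n^{-1/2})$ to $\mathcal R_n(\mathcal A)$. The contributions add, which gives the lower bound.

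Let $J$ be the first level with $d_J>n^{1/4}$, so $J\sim\log_2\log_2n$ and $d_{J+2}>n$. The levels below $J$ span a space of dimension at most $2n^{1/4}$. The remaining levels contribute $O(J^{-\beta}/\sqrt n)$ in total. Therefore
$$\mathcal R_n(\delta;\mathcal F)\lesssim\delta n^{-3/8}+J^{-\beta}/\sqrt n,$$
and $\delta_n^2\lesssim n^{-3/4}+J^{-\beta}/\sqrt n$. ∎

**Proof of Proposition 3.** Sufficiency follows from Theorem 4(a), since $m\circ\mathcal G=\mathcal G$, $\delta_k\le2\Delta_k$, and the sum is at least $\sqrt n\,\Delta_n^2$.

For necessity, the variables $1-2D_i$ are fair signs independent of the $W_i$. Put
$$B_n=\sup_{g\in\mathcal G(r_n)}n^{-1/2}\sum_i(1-2D_i)g(W_i)\ge0,$$
and let $\hat g$ attain the supremum up to $1/n$. Then $\sqrt n(\hat\theta-\theta_0)=N_n+B_n+o(1)$, where $N_n=\sqrt n\,\mathbb E_n(2DY)\to_dN(0,\sigma_*^2)$.

Suppose $N_n+B_n$ has the same limit. Then $\mathbb E\{\arctan(N_n+B_n)-\arctan N_n\}\to0$. The integrand is nonnegative and $N_n$ is tight, so $B_n\to_p0$. By (T1), $\mathbb EB_n^2\lesssim(\mathbb EB_n)^2+1$. For every $\epsilon>0$, Cauchy–Schwarz then gives
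$$\mathbb EB_n\le\epsilon+\{\mathbb EB_n^2\,\mathbb P(B_n>\epsilon)\}^{1/2}\le\epsilon+o(1)(\mathbb EB_n+1).$$
Hence $\sqrt n\,\mathcal R_n\{\mathcal G(r_n)\}=\mathbb EB_n\to0$, and the sum tends to zero by Proposition 1. ∎
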